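# A Short Regret Analysis for Distributed Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof that the distributed upper confidence bound (UCB) algorithm of Zhu and Liu has $O(\log T)$ regret at every agent, for heterogeneous rewards and any uniformly strongly connected graph sequence. Whenever an agent consults its UCB indices, its estimate of an arm it has pulled $n$ times lies within $O(1/n)$ of an ordinary sample mean, on every sample path. Hoeffding's inequality and Wald's identity then yield a regret bound with the best possible coefficient of $\log T$. Two examples show that the explicit inequality originally stated for the algorithm is false, both in its leading coefficient and in its additive constant. The bound proved here corrects both. On a fixed graph it recovers the original coefficient for exactly those agents for which that coefficient is a valid guarantee.**

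## I. Introduction

In a multi-armed bandit problem, a player repeatedly chooses among arms with unknown reward distributions and is compared with the best arm. Logarithmic regret is in general unavoidable [1], and UCB rules attain it [2]. Consensus-based versions of these rules have been developed for networks of agents with identical reward distributions [3], [4].

In the heterogeneous model of [5], the value of an arm is the average of the agents' local means, so the agents must communicate to identify the best arm. Zhu and Liu [6] designed an algorithm for this model which needs no global information and tolerates time-varying graphs. Their main result is a logarithmic regret bound for each agent. Its proof uses twelve lemmas. It estimates the coefficient of every reward in every consensus variable, and counts index-driven pulls and catch-up pulls separately. A related analysis of the homogeneous case appears in [7]. Other work on heterogeneous rewards changes the algorithm, by adding a burn-in period and knowledge of the network size [8] or by eliminating arms [9]. We know of no other proof for the algorithm of [6].

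The purpose of this paper is to prove the logarithmic bound from two short deterministic lemmas, for fixed and time-varying graphs at once. Three choices shorten the argument.

1. Estimates are examined only when an agent uses them. At those times, one summation shows that all sample counts are close.
2. Each estimate is compared with a pooled sample mean which does not depend on the agents' decisions. No concentration inequality with random weights is needed.
3. The quantity bounded is the largest sample count in the network. Catch-up pulls cannot increase it, so they are never counted.

The explicit inequality in [6, Theorems 1 and 2] cannot be proved verbatim, because it is false. We keep the algorithm and hypotheses unchanged and prove a corrected inequality. Its leading coefficient is set by the agent that explores most, and its additive constant is exponential in the number of agents. Section V shows that both changes are necessary.

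Several ingredients are borrowed. The equality of the agents' total pull counts is exploited in [5], [6], and [6] observes that catch-up pulls leave the largest count unchanged. Splitting an estimate into a network average and a disagreement term is standard in dynamic consensus [10] and is used for bandits in, e.g., [11]. Comparison with a centralized learner appears in [4]. The mixing estimate is Doeblin's classical argument. Conditioning on the optimal arm's rewards, and linearizing a square-root boundary before using Wald's identity, both occur in the single-agent analysis of [12].

## II. Problem Formulation

There are $N\ge2$ agents and $M\ge2$ arms. Communication follows a deterministic sequence of directed graphs $\mathbb G(t)$, $t\ge0$, on $[N]=\{1,\dots,N\}$, with self-arcs at all vertices. Agent $i$ hears at time $t$ from its set $\mathcal N_i(t)$ of in-neighbors.

The sequence is *uniformly strongly connected*: for some $l$, the union of any $l$ consecutive graphs is strongly connected. Given the self-arcs, this is equivalent to the definition by composition in [6]. A fixed strongly connected graph has $l=1$. The weight matrices $W(t)=[w_{ij}(t)]$ are doubly stochastic, with $w_{ij}(t)\ge w>0$ for $j\in\mathcal N_i(t)$ and $w_{ij}(t)=0$ otherwise.

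We index rewards by pull number, as in the usual stack-of-rewards model [13, Section 4.6]. On its $n$th pull of arm $k$, agent $i$ observes $Y_{i,k}(n)\in[0,1]$. These variables are independent, and for fixed $i,k$ they are identically distributed with mean $\mu_{i,k}$. The true mean of arm $k$ is $\mu_k=\frac1N\sum_i\mu_{i,k}$. Arm 1 is optimal, $\Delta_k=\mu_1-\mu_k$, and $\Delta$ is the smallest positive gap.

Every agent samples every arm once at time 0, and one arm at each later time. Let $n_{i,k}(t)$ be the number of samples of arm $k$ taken by agent $i$ through time $t$, and let $\bar x_{i,k}(t)$ be their average. The regret of agent $i$ is

$$R_i(T)=\sum_{k:\Delta_k>0}\Delta_k\,\mathbf E\big(n_{i,k}(T)-1\big).\tag{1}$$

## III. Algorithm

We recall the algorithm of [6]. Agent $i$ chooses any $\beta_i>0$. Put $\delta_i(t)=\max_{s\le t}|\mathcal N_i(s)|$ and

$$\alpha_i(t)=\frac{3(1+\beta_i)^2}{\delta_i(t)},\qquad C_i(t,n)=\sqrt{\frac{\alpha_i(t)\log t}{n}},$$

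with $C_i(0,n)=0$. Note that $\alpha_i(t)$ is nonincreasing and at least $3/N$. The further summand $1/(2t)$ used in [6] is the same for all arms and affects no decision, so we drop it (see also Remark 2).

**Initialization:** Set $m_{i,k}(0)=1$ and $z_{i,k}(0)=\bar x_{i,k}(0)$.

**Decision Making:** At time $t\ge0$, agent $i$ forms the set

$$\mathcal A_i(t)=\{k:\ n_{i,k}(t)\le m_{i,k}(t)-M\}.$$

If this set is nonempty, the agent selects one of its elements at random. Otherwise we call the agent *free* at time $t$, and it selects any arm maximizing

$$Q_{i,k}(t)=z_{i,k}(t)+C_i(t,n_{i,k}(t)).$$

The selected arm is pulled at time $t+1$.

**Updating:** For each arm $k$,

$$z_{i,k}(t+1)=\sum_jw_{ij}(t)z_{j,k}(t)+\bar x_{i,k}(t+1)-\bar x_{i,k}(t),\tag{2}$$

$$m_{i,k}(t+1)=\max\Big\{n_{i,k}(t+1),\ \max_{j\in\mathcal N_i(t)}m_{j,k}(t)\Big\}.\tag{3}$$

The regret bound involves one constant $B$, determined by the network and $M$. Write $J=\frac1N\mathbf 1\mathbf 1^\top$ and $\Phi(t,s)=W(t-1)\cdots W(s)$, with $\Phi(s,s)=I$. Let $d$ be the least integer such that every $\Phi(s+d,s)$ has only positive entries. With $\|\cdot\|_\infty$ denoting the largest absolute row sum, define

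$$\gamma_r=\sup_{s\ge0}\|\Phi(s+r,s)-J\|_\infty,\qquad D=M(M+d),\qquad B=D+\sum_{r\ge0}(D+r+1)\gamma_r.$$

Section IV-A shows that $d\le(N-1)l$ and that $\gamma_r$ decays geometrically, so $B$ is finite.

**Theorem 1:** Suppose that the graph sequence is uniformly strongly connected and every agent runs the algorithm above. Let $K\ge e^{10NB^2}$ be an integer and let $A=\max_j\alpha_j(K)$. Then, for every agent $i$ and every $T\ge1$,

$$R_i(T)\le\sum_{k:\Delta_k>0}\left(\frac{A\log T}{\Delta_k}+3K\right).\tag{4}$$

On a fixed graph, $A=\max_j3(1+\beta_j)^2/|\mathcal N_j|$. For comparison, the inequality stated in [6, Theorems 1 and 2] is

$$R_i(T)\le\sum_{k:\Delta_k>0}\left(\max\left\{\frac{12(1+\beta_i)^4\log T}{\delta_i(K_1)\Delta_k^2},\,K_1\right\}+K_2\right)\Delta_k,\tag{5}$$

with constants $K_1,K_2$ specified in [6, Remark 4].

**Corollary 1:** Let $K_1\ge0$ be arbitrary and put $K=\lceil\max\{K_1,e^{10NB^2}\}\rceil$. If

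$$\max_j\frac{(1+\beta_j)^2}{\delta_j(K_1)}\le\frac{4(1+\beta_i)^4}{\delta_i(K_1)},\tag{6}$$

then (5) holds for agent $i$ with $K_2=3K/\Delta$. If the graph is fixed and (6) fails, there is a two-armed instance for which no constants $K_1,K_2$ make (5) hold for all $T$.

The first assertion follows from (4), since $A\le\max_j\alpha_j(K_1)$ and $3K\le K_2\Delta_k$. The second follows from Proposition 1 in Section V.

*Remark 1:* If all agents have the same $\beta_i=\beta$ and the same number of neighbors, the coefficient in (4) is smaller than that in (5) by the factor $4(1+\beta)^2$. The proof uses only that $\delta_i(t)$ is nondecreasing with values in $[1,N]$. It therefore also covers the choices $\delta_i\equiv N$ and $\delta_i\equiv1$ of [6, Remark 3 and Corollary 1]. □

## IV. Analysis

We use two classical results.

- *Hoeffding's inequality* [14]: If $\bar Y$ is the average of $n$ independent $[0,1]$-valued variables, then $\mathbf P(\bar Y\le\mathbf E\bar Y-\epsilon)\le e^{-2n\epsilon^2}$ for $\epsilon\ge0$.
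- *Wald's identity* [15]: If $S_n$ is the sum of the first $n$ terms of an integrable i.i.d. sequence and $\nu$ is a bounded stopping time, then $\mathbf ES_\nu=\mathbf ES_1\,\mathbf E\nu$.

Define the largest count and the pooled sample mean of arm $k$ by

$$n_k^*(t)=\max_jn_{j,k}(t),\qquad \hat\mu_k(n)=\frac1{Nn}\sum_{j=1}^N\sum_{h=1}^nY_{j,k}(h),$$

with $n_k^*(t)=1$ for $t<0$. The largest count grows by at most one per step.

### A. Information Flow

Fix an agent and a starting time. The set of agents that its information has reached never shrinks. Until this set is $[N]$, some arc leaves it during any $l$ consecutive steps, and it then gains a member. Hence $d\le(N-1)l$.

By the definition of $d$, any agent reaches any other in $d$ steps from any starting time. Following (3) along such a route gives the middle inequality in

$$n_k^*(t)-d\le n_k^*(t-d)\le m_{i,k}(t)\le n_k^*(t),\tag{7}$$

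which is trivial when $t<d$. The last inequality follows from (3) by induction.

The same routes show that every entry of a product $P$ of $d$ consecutive weight matrices is at least $w^d$. For any doubly stochastic $P'$,

$$PP'-J=(P-w^d\mathbf 1\mathbf 1^\top)(P'-J),$$

and the first factor is nonnegative with row sums $1-Nw^d$. Thus $\gamma_{r+d}\le(1-Nw^d)\gamma_r$. Since $\gamma_r\le2$, the sequence $\gamma_r$ decays geometrically.

### B. Comparison with the Pooled Mean

Both lemmas hold on every sample path.

**Lemma 1:** If agent $i$ is free at time $t$, then $|n_{j,k}(t)-n_{i,k}(t)|\le D$ for all $j$ and $k$.

*Proof:* Since $\mathcal A_i(t)$ is empty, (7) gives $n_k^*(t)-n_{i,k}(t)\le M+d$ for every $k$. All agents have taken the same total number of samples, so for every $j$,

$$\sum_k\big(n_k^*(t)-n_{j,k}(t)\big)=\sum_k\big(n_k^*(t)-n_{i,k}(t)\big)\le D.$$

The summands are nonnegative. Hence all counts of arm $k$ lie in $[n_k^*(t)-D,\,n_k^*(t)]$. ■

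**Lemma 2:** If agent $i$ is free at time $t$, then for every arm $k$, with $n=n_{i,k}(t)$,

$$|z_{i,k}(t)-\hat\mu_k(n)|\le B/n.$$

*Proof:* The averages of the first $p$ and the first $p'$ terms of a sequence in $[0,1]$ differ by at most $|p-p'|/\max\{p,p'\}$. By Lemma 1, the number $y=\frac1N\sum_j\bar x_{j,k}(t)$ therefore satisfies $|y-\hat\mu_k(n)|\le D/n$.

Let $u(s)$ be the vector with entries $u_j(s)=\bar x_{j,k}(s)-\bar x_{j,k}(s-1)$, where $\bar x_{j,k}(-1)=0$. For $0\le s\le t$, Lemma 1 gives

$$n\le n_{j,k}(s)+D+t-s\le(D+t-s+1)\,n_{j,k}(s).$$

Consequently $|u_j(s)|\le1/n_{j,k}(s)\le(D+t-s+1)/n$.

Unrolling (2), the vector of estimates of arm $k$ at time $t$ is $\sum_{s=0}^t\Phi(t,s)u(s)$, while $y\mathbf 1=\sum_{s=0}^tJu(s)$. Subtracting,

$$|z_{i,k}(t)-y|\le\sum_{s=0}^t\gamma_{t-s}\,\frac{D+t-s+1}{n}\le\frac{B-D}{n}.$$

The triangle inequality finishes the proof. ■

### C. Regret Bound

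**Proof of Theorem 1:**

*Step 1: The optimal arm.* Call a time $t>K$ *bad* if

$$\hat\mu_1(p)<\mu_1-\sqrt{\frac{2\log t}{Np}}\quad\text{for some }1\le p\le t+1.$$

By Hoeffding's inequality, this has probability at most $(t+1)t^{-4}$. Let $\tau$ be the supremum of $K$ and all bad times. It depends only on the rewards $Y_{j,1}(\cdot)$ of arm 1, and

$$\mathbf E\tau\le K+\sum_{t>K}t(t+1)t^{-4}\le K+1.$$

Suppose that agent $j$ is free at a time $t>\tau$, and put $p=n_{j,1}(t)$. The choice of $K$ gives $B/p\le\sqrt{\log t/(10Np)}$. By Lemma 2 and $\alpha_j(t)\ge3/N$,

$$Q_{j,1}(t)\ge\mu_1+\Big(\sqrt3-\sqrt2-\frac1{\sqrt{10}}\Big)\sqrt{\frac{\log t}{Np}}\ge\mu_1.\tag{8}$$

*Step 2: The largest count of a suboptimal arm.* Fix $k$ with $\Delta_k>0$, and put

$$\Lambda=A\log T,\qquad S_n=n\big(\mu_1-\hat\mu_k(n)\big).$$

Then $S_n$ is a random walk independent of $\tau$. Its increments are i.i.d., lie in $[-1,1]$, and have mean $\Delta_k$.

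Let $\tau+2\le n<n_k^*(T)$. At some time $t<T$, an agent $j$ with $n_{j,k}(t)=n_k^*(t)=n$ selects arm $k$. Here $t\ge n-1>\tau$. By (7), $k\notin\mathcal A_j(t)$, so this agent must be free. Then (8) and Lemma 2 give

$$\mu_1\le Q_{j,1}(t)\le Q_{j,k}(t)\le\hat\mu_k(n)+\frac Bn+\sqrt{\frac\Lambda n},$$

that is,

$$S_n\le B+\sqrt{n\Lambda}.\tag{9}$$

*Step 3: Stopping the walk.* Let $\nu$ be the first $n$ with $\tau+2\le n\le T$ that violates (9), or $T+1$ if there is none. By Step 2, $n_k^*(T)\le\nu$.

If $\nu\le\tau+2$, then $S_\nu\le\tau+2$. Otherwise (9) holds at $\nu-1$, so $S_\nu\le B+1+\sqrt{\nu\Lambda}$. Since $B\le K\le\tau$, in both cases

$$S_\nu\le\tau+2+\sqrt{\nu\Lambda}\le\tau+2+\frac{\Delta_k\nu}{2}+\frac{\Lambda}{2\Delta_k}.$$

Conditionally on $\tau$, the index $\nu$ is a bounded stopping time of the walk, so Wald's identity gives $\mathbf ES_\nu=\Delta_k\mathbf E\nu$. Taking expectations and rearranging,

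$$\Delta_k\,\mathbf En_k^*(T)\le\Delta_k\,\mathbf E\nu\le\frac{\Lambda}{\Delta_k}+2K+6\le\frac\Lambda{\Delta_k}+3K.$$

As $n_{i,k}(T)\le n_k^*(T)$, substituting into (1) proves (4). ■

*Remark 2:* The display in [6, Theorem 1] can also be read with $1/(2t)$ under the square root, giving

$$C_i(t,n)^2=\frac{\alpha_i(t)\log t}{n}+\frac{(1+\beta_i)^2}{2t}.$$

This enlarges $C_i$, so (8) remains valid. In Step 2 we have $n\le2t$ and $(1+\beta_j)^2\le AN/3$, so the proof goes through with $\Lambda=A(\log T+N/3)$. Thus (4) holds with $\log T+N/3$ in place of $\log T$, and Corollary 1 holds with $AN/(3\Delta^2)$ added to $K_2$. The proofs in Section V apply to both readings. □

## V. Examples

This section shows that the two differences between (4) and (5) are necessary. It plays no part in the proof of Theorem 1.

### A. The Leading Coefficient

**Proposition 1:** Let $M=2$, and let every observation of arm 1 equal 1 and every observation of arm 2 equal 0. On any network as in Section II, every agent $i$ satisfies

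$$\lim_{T\to\infty}\frac{R_i(T)}{\log T}=A_\infty,\qquad\text{where }A_\infty=\lim_{t\to\infty}\max_j\alpha_j(t).$$

*Proof:* The upper bound is Theorem 1 with $K$ large. For the lower bound, note that $z_{j,1}\equiv1$ and $z_{j,2}\equiv0$.

By Theorem 1 and Markov's inequality, with probability $1-o(1)$ the whole network pulls arm 2 at most $\sqrt T$ times through time $T$. On this event, for large $T$, there is a $t\in[T/2,T)$ such that nobody pulls arm 2 at times $t-d+1,\dots,t+1$. By (7), $m_{j,2}(t)=n_2^*(t)$ for every $j$.

An agent $h$ with the smallest count of arm 2 at time $t$ has the largest count of arm 1, so $1\notin\mathcal A_h(t)$. It selects arm 1 and is therefore free, which gives $n_{h,2}(t)\ge n_2^*(t)-1$. Thus the agents' counts of either arm differ by at most one, and all agents are free at time $t$.

Every agent $j$ selects arm 1 and has $n_{j,1}(t)\ge T/2-\sqrt T$. Hence

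$$\sqrt{\frac{\alpha_j(t)\log t}{n_{j,2}(t)}}\le1+C_j(t,n_{j,1}(t))=1+o(1).$$

Choosing $j$ to maximize $\alpha_j(t)$ gives $n_{i,2}(T)\ge n_{j,2}(t)-1\ge(A_\infty-o(1))\log T$. ■

For example, take an undirected star with nine agents and all $\beta_j=0.01$. The center has $R_i(T)/\log T\to\frac32(1.01)^2>1.53$, whereas (5) asserts a coefficient of $\frac{12}{9}(1.01)^4<1.39$. The discrepancy arises in Part B of the proof of [6, Theorem 1], which applies the sampling threshold of agent $i$ to all other agents.

### B. The Additive Constant

Even when the agents have identical parameters, the additive constant must be exponential in $N$. In the next example, the agents holding an unlucky sample of the best arm spend all their time catching up on another arm, and so cannot correct it.

**Proposition 2:** For every $\beta>0$ there are $M$, $\rho\in(0,1)$ and $\kappa,g>0$ with the following property. For every sufficiently large even $N$, on the complete graph with $W=\rho I+(1-\rho)J$ and all $\beta_i=\beta$, there is an $M$-armed instance with $\Delta=g$ in which some agent has

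$$R_i(T)\ge e^{\kappa N/2}\qquad\text{at }T=\lfloor e^{\kappa N}\rfloor.$$

*Proof:* Choose the following constants, none of which depends on $N$:

$$\kappa=\frac1{300(1+\beta)^2},\quad g=\frac\kappa{10},\quad q=\lceil g^{-2}\rceil,\quad M=q+1,\quad\rho=2^{-1/(q-1/2)},\quad t_1=2q+2.$$

Call half of the agents *leaders* and the others *followers*. Their rewards are as follows, all but one being constant.

| | arm 1 | arm 2 | arms $k\ge3$ |
|---|---|---|---|
| leader | $1$ | $1-g$ | $0$ |
| follower | Bernoulli$(4g)$ | $3g$ | $3/4$ |
| true mean | $1/2+2g$ | $1/2+g$ | $3/8$ |

Let $E$ be the event that every follower's initial sample of arm 1 is 0. Then $\mathbf P(E)=(1-4g)^{N/2}\ge e^{-4gN}$. We claim that on $E$, for large $N$, the decisions at times $t<T$ follow this schedule:

- Leaders are always free. They select arm 1 for $t<q$ and arm 2 afterwards.
- Followers are free and select arms $k\ge3$ for $t<t_1$. Afterwards they have $\mathcal A_i(t)=\{2\}$.

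We argue by induction, assuming the schedule before time $t$.

*Estimates.* No sample mean has changed, so the estimates are obtained by applying $W^t$ to their initial values. With $\theta=\rho^t$, they are:

| | arm 1 | arm 2 | arms $k\ge3$ |
|---|---|---|---|
| leader | $\frac12+\frac\theta2$ | $\frac12+g+(\frac12-2g)\theta$ | $\frac38(1-\theta)$ |
| follower | $\frac12-\frac\theta2$ | $\frac12+g-(\frac12-2g)\theta$ | $\frac38(1+\theta)$ |

*Which agents are free.* On the complete graph, the lag $m_{i,k}(t)-n_{i,k}(t)$ equals $\max\{0,\,n_k^*(t-1)-n_{i,k}(t)\}$. On arm 1 it is at most $q<M$.

The $q-1$ arms $k\ge3$ have equal estimates at a follower, so from time 2 onward a follower selecting one of them takes a least-sampled one. It makes at most $2q+2$ pulls of these arms in all. Their counts thus never exceed 4, and their lags are below $M$.

On arm 2 a leader's lag is zero. A follower's lag is $\max\{0,t-1-q\}$ for $t\le t_1$. It first reaches $M$ at $t_1$ and then stays at $M$, because everyone pulls arm 2. The sets $\mathcal A_i(t)$ are therefore as claimed.

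*Free choices.* The confidence terms vanish at $t=0$. For $1\le t<T$ and any $n,n'$,

$$C_i(t,n)-C_i(t,n')\le(1+\beta)\sqrt{\frac{3\log t}{Nn}}\le\frac1{10\sqrt n}.\tag{10}$$

At a leader, $z_{i,2}-z_{i,1}=g(1-2\theta)$, and $z_{i,2}-z_{i,k}\ge1/8$ for $k\ge3$.

Suppose first that $t<t_1$. The middle expression in (10) tends to zero as $N\to\infty$, uniformly in these finitely many $t$, so for large $N$ strict comparisons between estimates decide the choice. We have $\theta>1/2$ for $t<q$ and $\theta<1/2$ for $t\ge q$, which gives the leaders' choices. Also $\theta>1/5$. A follower's estimates are thus above $0.45$ for arms $k\ge3$ and below $0.41$ for arms 1 and 2, which gives the followers' choices.

Suppose now that $t\ge t_1$, so that $\theta<1/4$. A leader's estimate of arm 2 exceeds that of arm 1 by at least $g/2$. By (10), the confidence terms offset at most $1/(10\sqrt q)\le g/10$ of this. Against arms $k\ge3$ they offset at most $1/10<1/8$. The leader selects arm 2, and the induction is complete.

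A leader therefore has regret at least $g(T-q)e^{-4gN}$. Since $4g=0.4\kappa$, this exceeds $e^{\kappa N/2}$ for large $N$. ■

We now compare this with (5). In this example, both versions of $K_1$ in [6, Remark 4] are at most twice the largest of four numbers. Two of them are $(1+\beta)/(\beta g)$ and $2(M^2+2MN+N)$. The other two are the thresholds on $n$ beyond which

$$\sqrt N\rho^n<\frac1{2n}\qquad\text{and}\qquad\rho^n+\sum_{h=2}^n\frac{\rho^{n-h}}{(h-1)h}\le\frac\beta{Nn},$$

respectively. Splitting the sum at $h=n/2$ shows that the last left-hand side is $O(n^{-2})$. Hence $K_1=O(N)$, and the corresponding $K_2$ is at most $M^2+2MN+N+N(K_1+3)=O(N^2)$.

At $T=\lfloor e^{\kappa N}\rfloor$, inequality (5) thus asserts a regret of $O(N^2)$, contradicting Proposition 2. The corresponding faulty step is [6, (26)], which bounds $\sum_t\mathbf P(n_{i,1}(t)=n)$ by 1. That sum is the expected time spent at count $n$, which can be very long.

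In the same example $d=1$ and $\gamma_r\le2\rho^r$, so $B$ is bounded independently of $N$. Theorem 1 then applies with $K=e^{O(N)}$, which matches Proposition 2 up to the constant in the exponent.

## VI. Conclusion

The logarithmic regret of the distributed UCB algorithm of [6] follows from a pathwise comparison between a free agent's estimates and pooled sample means. After that comparison, the largest count of a suboptimal arm is bounded by a stopping time of a random walk. The resulting coefficient of $\log T$ is attained on every admissible network by a two-armed instance, and an additive term exponential in $N$ cannot be avoided in general. We have not optimized the dependence of that term on the number of arms or on the mixing rate.
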